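\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Null controllability of the semi-linear heat equation with an isotropic gradient term, below the critical logarithmic exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $y_t-\Delta y+\varphi(y)+H(|\nabla y|)=0$ in a bounded connected $C^2$ domain of any dimension. The functions $\varphi$ and $H$ are locally Lipschitz and vanish at zero, and their derivatives grow at most like $\log^{2\beta}$ and $\log^{\beta}$, respectively. We prove that, if $\beta<1$, every sufficiently regular initial state, of any size, can be driven to zero in any time by a control acting on any nonempty open part of the boundary or of the domain. For the gradient term $|\nabla y|\log^\beta(e+|\nabla y|)$ the known range was $\beta<1/2$, and the conclusion is false for $\beta>1$. The case $\beta=1$ is left open. As an application we obtain a Stackelberg pair whose follower is a null control, when the controls are measured in the norms of strong solutions and the leader stops before the final time.
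\end{abstract}

\section{Introduction and main results}

This paper concerns a heat equation with a superlinear term in the gradient, on which two controls act in a fixed order. The leader is chosen first. The follower must then bring the state to zero at a prescribed time, whatever the leader and the initial state may be. We ask how fast the gradient term can grow before this task becomes impossible.

This distribution of roles was introduced in \cite{CFTV}. Villa \cite{V} studied it with boundary controls, for globally Lipschitz terms $F(y)$ and $F(y,\nabla y)$, and proposed the superlinear problem for $F(y)$. When the superlinear term involves the gradient, the first difficulty comes before any optimization: one has to find a null control at all.

For terms $F(y)$, Fern\'andez-Cara and Zuazua \cite{FZ} proved null controllability when $F(y)=o(|y|\log^{3/2}|y|)$, and gave counterexamples with growth $|y|\log^p|y|$, $p>2$. Le Balc'h \cite{LB} recently reached every $p<2$ for $F(y)=Ky\log^p(2+|y|)$, and the exponent $p=2$ is studied in \cite{crit}. For gradient terms, Doubova, Fern\'andez-Cara, Gonz\'alez-Burgos and Zuazua \cite{DFGZ} allowed the growth $o(|\nabla y|\log^{1/2}|\nabla y|)$. The exponent $1/2$ appears because Carleman inequalities bound the cost of control in the presence of a drift of size $M$ by $e^{CM^2}$. To our knowledge it has not been improved since. In the other direction, Porretta and Zuazua \cite{PZ} showed that stronger gradient terms obstruct null controllability in arbitrary time. We show that for isotropic gradient terms the critical exponent is $1$.

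Let $\Omega\subset\R^n$, $n\ge1$, be bounded, open and connected, with boundary $\Gamma$ of class $C^2$. Put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and
\[
L=\partial_t-\Delta,\qquad F[y]=\varphi(y)+H(|\nabla y|),\qquad \N(y)=Ly+F[y].
\]
We assume that $\varphi:\R\to\R$ and $H:[0,\infty)\to\R$ are locally Lipschitz and that, for some $C_0>0$ and some $\beta\in(0,1)$,
\begin{equation}\label{hyp}
\varphi(0)=H(0)=0,\quad |\varphi'(u)|\le C_0\log^{2\beta}(e+|u|),\quad |H'(u)|\le C_0\log^{\beta}(e+u)\quad\text{a.e.}
\end{equation}
There is no sign condition, so uncontrolled solutions may blow up.

We work with strong solutions. Fix $q>n+2$ and define
\[
W=L^q(0,T;W^{2,q}(\Omega))\cap W^{1,q}(0,T;L^q(\Omega)),\qquad
X=\{y_0\in W^{2-2/q,q}(\Omega):y_0|_\Gamma=0\}.
\]
Let $W_0$ be the set of $y\in W$ that vanish at $t=0$ and on $\Sigma$. Let $\mathcal T$ be the space of traces on $\Sigma$ of the functions $y\in W$ with $y(0)=0$. With the quotient norm, $\mathcal T$ is a reflexive Banach space.

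Let $\gamma,\sigma\subset\Gamma$ be disjoint and relatively open, with $\gamma\ne\emptyset$. Let $\omega\subset\Omega$ be open, and let $0<T_0<T$. The spaces of followers and of leaders are
\begin{align*}
\mathcal F&=\{f\in\mathcal T: f=0\text{ outside }\gamma\times(0,T)\},\\
\mathcal V&=\{(v_1,v_2)\in\mathcal T\times L^q(Q): v_1=0\text{ outside }\sigma\times(0,T_0),\ v_2=0\text{ outside }\omega\times(0,T_0)\}.
\end{align*}
The state equation is
\begin{equation}\label{sysB}
\left\{\begin{array}{ll}
y_t-\Delta y+\varphi(y)+H(|\nabla y|)=v_2&\text{in }Q,\\
y=f+v_1&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
The choices $\omega=\emptyset$ and $\sigma=\emptyset$ give the two configurations of \cite{V}. For a nonempty open set $\mathcal O\subset\Omega$ and $f\in L^q(Q)$ we also consider
\begin{equation}\label{sysI}
\left\{\begin{array}{ll}
y_t-\Delta y+\varphi(y)+H(|\nabla y|)=f1_{\mathcal O}&\text{in }Q,\\
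y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Functions in $W$ are bounded together with their gradients, so each system has at most one solution in $W$.

\begin{definition}
A follower $f\in\mathcal F$ is \emph{admissible} for $v\in\mathcal V$ if \eqref{sysB} has a solution $y\in W$ and $y(T)=0$.
\end{definition}

\begin{definition}
Let $\varrho\ge1$ be continuous on $\overline\Omega\times[0,T)$, possibly unbounded. Let $Q_d=\Omega_d\times(0,T)$ with $\Omega_d\subset\Omega$ open, let $y_d\in L^2(Q_d)$, and let $\alpha_0>0$. For admissible $f$ put
\[
S(v;f)=\frac12\int_Q\varrho^2|y|^2+\frac12\|f\|_{\mathcal T}^2,\qquad
P(v;f)=\frac{\alpha_0}2\int_{Q_d}|y-y_d|^2+\frac12\|v\|_{\mathcal V}^2 .
\]
\end{definition}

\noindent\textbf{Stackelberg strategy.}
\begin{enumerate}
\item For each leader $v$, the follower minimizes $S(v;\cdot)$ among the admissible controls. The set of minimizers is denoted by $\Phi[v]$.
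\item The leader minimizes $P$ on $\mathcal G=\{(v;f):v\in\mathcal V,\ f\in\Phi[v]\}$.
\end{enumerate}

\subsection{Main results and plan of the paper}

The first theorem is the controllability result.

\begin{theorem}\label{main}
Assume \eqref{hyp} with $\beta<1$, and let $T>0$ and $y_0\in X$. Consider either \eqref{sysB} with $v=0$ and controls $f\in\mathcal F$, or \eqref{sysI} with controls $f\in L^q(Q)$.
\begin{enumerate}
\item[(a)] Let $\bar y\in W$ satisfy $\N(\bar y)=0$ in $Q$ and $\bar y=0$ on $\Sigma$. There is a control for which the solution exists in $W$ and $y(T)=\bar y(T)$. In particular, the state $0$ can be reached.
\item[(b)] Let $y_1\in X$ and $\eps>0$. There is a control for which the solution exists in $W$ and $\|y(T)-y_1\|_{C^1(\overline\Omega)}\le\eps$.
\end{enumerate}
\end{theorem}

For instance, the theorem applies to
\[
F[y]=(c_1y+c_2|y|)\log^p(e+|y|)+c_3|\nabla y|\log^\beta(e+|\nabla y|),\qquad 0\le p<2,\quad 0\le\beta<1,
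\]
for all real $c_1,c_2,c_3$. The case $c_2=c_3=0$ corresponds to \cite{LB}; our concern is the gradient term. The theorem does not contain the result of \cite{DFGZ}, which has smaller exponents but requires neither isotropy nor a sum structure.

The second theorem solves the hierarchical problem.

\begin{theorem}\label{stack}
Assume \eqref{hyp} with $\beta<1$, and let $0<T_0<T$ and $y_0\in X$. For every $v\in\mathcal V$, the set $\Phi[v]$ is nonempty and its elements have finite cost. Moreover, $P$ attains its minimum on $\mathcal G$.
\end{theorem}

The exponent $1$ cannot be increased. The next statement is an obstruction of the kind found in \cite{PZ}, and rests on a barrier of the type used in \cite{LL}. We claim no novelty for it and include its short proof for completeness.

\begin{proposition}\label{sharp}
Let $F[y]=c|\nabla y|\log^\beta(e+|\nabla y|)$ with $c\ne0$ and $\beta>1$. Let $T>0$, and let $B_0$ be a ball with closure in $\Omega$. There is $y_0\in C_c^\infty(\Omega)$ such that no $y\in W$ satisfies $y(0)=y_0$, $y(T)=0$ and $\N(y)=0$ in $B_0\times(0,T)$.
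\end{proposition}

Let us describe the proof of Theorem \ref{main}. Any regular path from $y_0$ to the target solves the equation up to a \emph{defect}. We move this defect into the control region along chains of balls, as poles are moved in the classical proof of Runge's theorem. One move replaces the defect in a ball by a much larger one in the concentric ball of half the radius.

To make a move we add a large, rapidly oscillating radial solution, which is present only during a compact interval of time. The use of such an auxiliary trajectory goes back to Coron's return method \cite{C}. Around it the equation is linear with radial coefficients, up to an error that averages out. Spherical harmonics then lead to real equations in one space variable.

These equations are solved in the form $\re e^{\Theta}$. Because they are real, one of the two characteristic frequencies can be removed, and what remains is an equation of Cauchy--Riemann type for $\Theta$. This is close in spirit to the similarity principle of Bers and Vekua, which Kenig, Silvestre and Wang \cite{KSW} used for the real Landis problem in the plane. Carleman inequalities enter only at the end, through a local result.

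Section 2 carries out this construction and treats the inner control. Section 3 treats boundary controls and proves Theorem \ref{stack} and Proposition \ref{sharp}. Section 4 lists open problems.

\subsection{Preliminaries}

We use the $L^q$ theory of \cite[Chapters II and IV]{LSU}, including interior estimates for equations with bounded lower order coefficients. The notation $W^{2,1}_q$ stands for the analogue of $W$ on other space-time sets. The map $y\mapsto(Ly,y|_\Sigma,y(0))$ is an isomorphism from $\{y\in W:y(0)\in X\}$ onto $L^q(Q)\times\mathcal T\times X$. We write $L^{-1}:L^q(Q)\to W_0$ for the solution operator with zero data.

Put $\alpha=\frac12\big(1-\frac{n+2}q\big)$ and $\CC=C([0,T];C^{1,\alpha}(\overline\Omega))$. The space $W$ embeds in the parabolic H\"older space of order $1+2\alpha$. Hence $W\subset\CC$ compactly, and for some $\vartheta\in(0,1)$,
\begin{equation}\label{interp}
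\|y\|_{\CC}\le C\|y\|_W^{\vartheta}\|y\|_{L^2(Q)}^{1-\vartheta}.
\end{equation}
If $\zeta\in W$ satisfies $L\zeta=0$ and $\zeta|_\Sigma=0$ for $t>t_0$, the smoothing effect gives
\begin{equation}\label{smooth}
\|\zeta(t_1)\|_X\le C(t_0,t_1)\|\zeta\|_{\CC},\qquad t_0<t_1\le T.
\end{equation}

The next two lemmas use only that $\varphi$ and $H$ are locally Lipschitz.

\begin{lemma}\label{stab}
Let $y\in W$ and let $A\subset Q$ be measurable. For $\zeta$ small enough in $\CC$ there is $w=w_A(\zeta)\in W_0$, depending continuously on $\zeta$, such that
\[
Lw=-1_A\big(F[y+\zeta+w]-F[y]\big),\qquad \|w\|_W\le C\|\zeta\|_{\CC}.
\]
\end{lemma}

\begin{proof}
Modify $\varphi$ and $H$ for arguments of modulus larger than $\|y\|_{\CC}+1$, so that they become globally Lipschitz. The modified equation has a unique solution, by contraction on short time intervals. The $L^q$ estimates show that $\zeta\mapsto w$ is Lipschitz from $\CC$ to $W_0$, and $w=0$ when $\zeta=0$. For small $\zeta$ the modification is not seen.
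\end{proof}

\begin{lemma}[Local controllability]\label{local}
Let $y\in W$. For $w_0$ small enough in $X$ there is $w\in W$ with $w(0)=w_0$, $w(T)=0$ and $\|w\|_W\le C\|w_0\|_X$. It can be chosen to satisfy either one of the following:
\begin{enumerate}
\item[(i)] $w=0$ on $\Sigma$, and $\N(y+w)=\N(y)$ outside $\mathcal O\times(0,T)$;
\item[(ii)] $w=0$ on $(\Gamma\setminus\gamma)\times(0,T)$, and $\N(y+w)=\N(y)$ in $Q$.
\end{enumerate}
\end{lemma}

This is a standard consequence of the linear theory in \cite{DFGZ}. The deduction is given in the appendix.

Finally, by pushing a small piece of $\gamma$ outwards, we fix a bounded connected $C^2$ domain $\widetilde\Omega$ and a ball $\widetilde{\mathcal O}$ with
\begin{equation}\label{enl}
\Omega\subset\widetilde\Omega,\qquad \Gamma\setminus\gamma\subset\partial\widetilde\Omega,\qquad \widetilde{\mathcal O}\subset\widetilde\Omega\setminus\overline\Omega .
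\end{equation}
Functions in $W$ are extended to $\widetilde\Omega$ by applying, at each time, an extension operator that is bounded on $L^q$ and on $W^{2,q}$.

\section{Inner control}

In this section we prove Theorem \ref{main} for system \eqref{sysI}. We begin in one space dimension, then solve a linear problem with radial coefficients, and finally treat the nonlinear equation.

\subsection{The one-dimensional case}

In the following result it is essential that $G$ is real valued and that $\eps_0$ does not depend on the rectangle.

\begin{proposition}\label{oneD}
For each $m>3$ there is $\eps_0\in(0,1/10)$ with the following property. Let $0<\eps\le\eps_0$ and $D=(0,s_1)\times(0,\tau_1)$. Let $G:D\times\R^2\to\R$ be measurable in $(s,\tau)$ and continuous in $(u,u')$, with
\[
|G(s,\tau,u,u')|\le\mathfrak b(s,\tau)\big(|u|+|u'|+e^{s/2}\big),\qquad \|\mathfrak b\|_{L^m(D)}\le\eps^2 .
\]
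Then the equation $u_\tau-u_{ss}=G(s,\tau,u,u_s)$ has a solution in $D$ of the form
\[
u=\re e^{\Theta},\qquad \Theta=(1+i)s+2i\tau+\psi,\qquad \psi\in W^{2,1}_m(D;\mathbb C),
\]
where
\begin{equation}\label{psi}
|\psi_s|\le\eps,\qquad |\re\psi(0,\tau)|\le\eps,\qquad |\psi(p)-\psi(p')|\le\eps(1+|p-p'|)\quad(p,p'\in\overline D).
\end{equation}
In particular,
\begin{equation}\label{size}
e^{0.9s-0.1}\le|e^\Theta|\le e^{1.1s+0.1},\qquad |u|+|u_s|\le3|e^\Theta|.
\end{equation}
\end{proposition}

\begin{proof}
Constants in this proof do not depend on $D$. Note that \eqref{size} follows from the first two bounds in \eqref{psi}.

\textbf{Step 1. The equation for $\psi$.} Put $\mathcal P=\partial_\tau-\partial_s^2-2(1+i)\partial_s$ and $\theta=\im\Theta=s+2\tau+\im\psi$. Then
\[
(\partial_\tau-\partial_s^2)e^\Theta=(\mathcal P\psi-\psi_s^2)e^\Theta .
\]
For every complex function $V$, the product $e^\Theta(e^{-2i\theta}\overline V-V)$ is purely imaginary. Since $G$ is real, it suffices to find $\psi$ and $V$ such that
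\begin{equation}\label{eqpsi}
\mathcal P\psi=\psi_s^2+Ge^{-\Theta}+e^{-2i\theta}\overline V-V\quad\text{in }D.
\end{equation}
We work in the Banach space of continuous functions $\psi:\overline D\to\mathbb C$ with continuous $\psi_s$, normed by
\[
\|\psi\|_*=\max\Big\{|\psi(0,0)|,\ \|\psi_s\|_\infty,\ \|\psi_s\|_{L^m(D)},\ \sup_\tau|\re\psi(0,\tau)|,\ \sup_{p,p'}\frac{|\psi(p)-\psi(p')|}{1+|p-p'|}\Big\}.
\]

\textbf{Step 2. An approximate inverse of $\mathcal P$.} The symbol of $\mathcal P$ is
\[
\mathsf p(\xi)=\xi_1^2+2\xi_1+i(\xi_2-2\xi_1).
\]
It vanishes only at $0$ and at $\xi_*=(-2,-4)$, and its differential at $0$ is invertible over $\R$. Let $\Pi$ be a Fourier multiplier on $\R^2$ whose symbol $\pi$ is smooth, supported in $B(\xi_*,1)$ and equal to $1$ near $\xi_*$. On the support of $1-\pi$ we have
\[
|\xi_1|+\xi_1^2+|\xi_2|+|\xi_1\partial_1\mathsf p|+|\xi_2\partial_2\mathsf p|\le C|\mathsf p|,\qquad \partial_1\partial_2\mathsf p=0 .
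\]
Let $\mathsf m$ be $(1-\pi)/\mathsf p$ multiplied by $\xi_1$, $\xi_2$ or $\xi_1^2$. Then $\xi^{\mathsf a}\partial^{\mathsf a}\mathsf m$ is bounded for $\mathsf a\in\{0,1\}^2$. By the Marcinkiewicz theorem \cite[Chapter IV]{St}, $\mathsf m$ is a multiplier of $L^m(\R^2)$. So for $U\in L^m(\R^2)$ there is $\psi^1$, depending linearly on $U$, with
\[
\mathcal P\psi^1=U-\Pi U,\qquad \psi^1(0,0)=0,\qquad \|\nabla_{s,\tau}\psi^1\|_m+\|\psi^1_{ss}\|_m\le C\|U\|_m .
\]

Next we correct the real part at $s=0$. The complex coordinate $\tau+(1-i)s/4$ maps $\{s>0\}$ onto a half-plane, and functions $\Psi$ holomorphic in this coordinate satisfy $\mathcal P\Psi=-\Psi_{ss}$. On a half-plane, a function with gradient in $L^m$ has the same trace as a harmonic function whose gradient is at most $C$ times larger in $L^m$. This follows from odd reflection and the Calder\'on--Zygmund inequality, and the construction is linear. Applying it to $\re\psi^1$ and adding the harmonic conjugate, we obtain a holomorphic $\Psi$ with
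\[
\re\Psi(0,\tau)=\re\psi^1(0,\tau),\qquad \Psi(0,0)=0,\qquad \|\nabla_{s,\tau}\Psi\|_{L^m(s>0)}\le C\|U\|_m .
\]
For a constant $\ell\ge1$, to be fixed in Step 3, define real-linear operators by
\[
\mathcal EU=\psi^1-\Psi(\cdot+\ell,\cdot),\qquad \mathcal RU=1_{\{s>0\}}\Psi_{ss}(\cdot+\ell,\cdot).\]
Cauchy's estimate bounds $|\Psi_{ss}|$, at a point with $s\ge\ell$, by $C/\ell$ times the mean of $|\nabla_{s,\tau}\Psi|$ on a disc of radius comparable to $\ell$. Therefore
\begin{equation}\label{E}
\mathcal P\mathcal EU=U-\Pi U+\mathcal RU\quad\text{in }\{s>0\},\qquad \|\mathcal RU\|_m\le C\ell^{-1}\|U\|_m .
\end{equation}
Moreover, $\mathcal E$ is bounded with values in $W^{2,1}_m(D)$, and
\begin{equation}\label{Eb}
\|\mathcal EU\|_*\le C_\ell\|U\|_m .
\end{equation}
Indeed, Morrey's inequality bounds the first, fourth and fifth entries of the norm. The third is already estimated. The second follows from the parabolic embedding on unit squares of $\{s>0\}$, since $m>3$.

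\textbf{Step 3. Removing the frequency $\xi_*$.} Let $\|\psi\|_*\le\eps$. Extend $\psi$ to $\R^2$ by composing with the nearest point projection onto $\overline D$. This preserves the last bound in \eqref{psi}. Define
\[
J_\psi U=e^{-2i\theta}\,\overline{\Pi U}=e^{-2i\im\psi}\,U^\sharp,\qquad U^\sharp=e^{-2i(s+2\tau)}\,\overline{\Pi U}.
\]
The spectrum of $U^\sharp$ lies in $B(0,1)$, so $\Pi U^\sharp=0$. Hence
\[
\Pi J_\psi U=[\Pi,e^{-2i\im\psi}]U^\sharp .
\]
The kernel of this commutator is bounded by $2\eps(1+|p-p'|)|\check\pi(p-p')|$, where $\check\pi$ is the kernel of $\Pi$, a Schwartz function. Thus $\|J_\psi\|\le C$ and $\|J_\psi^2\|\le C\eps$ on $L^m(\R^2)$. For small $\eps$, the inverse $(I-J_\psi)^{-1}=(I+J_\psi)(I-J_\psi^2)^{-1}$ exists and is uniformly bounded. By \eqref{E}, we can fix $\ell$ so large that $I-J_\psi+\mathcal R$ also has a uniformly bounded inverse.

\textbf{Step 4. The fixed point.} For $\|\psi\|_*\le\eps$, let $u=\re e^\Theta$ and
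\[
S_\psi=1_D\big(\psi_s^2+G(s,\tau,u,u_s)e^{-\Theta}\big),\qquad U_\psi=(I-J_\psi+\mathcal R)^{-1}S_\psi .
\]
By \eqref{size} we have $|Ge^{-\Theta}|\le5\mathfrak b$, so $\|S_\psi\|_m\le6\eps^2$. Then \eqref{Eb} gives $\|\mathcal EU_\psi\|_*\le C\eps^2\le\eps$ if $\eps_0$ is small.

The map $\psi\mapsto S_\psi$ is continuous into $L^m$, by dominated convergence, and $\psi\mapsto J_\psi$ is continuous in operator norm. The space $W^{2,1}_m(D)$ embeds compactly in our Banach space. By Schauder's theorem there is $\psi$ with $\psi=\mathcal EU_\psi$. For this function, \eqref{E} gives
\[
\mathcal P\psi=S_\psi+J_\psi U_\psi-\Pi U_\psi\quad\text{in }D,
\]
which is \eqref{eqpsi} with $V=\Pi U_\psi$.
\end{proof}

\subsection{The linear case}

Fix a ball $B(x_0,2R)$ with closure in $\Omega$. Fix compact intervals $I,I'\subset(0,T)$, with $I$ contained in the interior of $I'$. Choose a smooth function $\rho(t)$ supported in $I'$, with $0\le\rho\le2R$ and $\rho=2R$ on $I$. Define
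\[
r=|x-x_0|,\qquad d=\rho(t)-r,\qquad \Lambda=\{(x,t):d>0,\ r>R/4\}.
\]
Thus $d$ is the depth inside a ball that opens and then closes again. A function of $(r,t)$ is called radial.

Let $\kappa=\min\{(1-\beta)/3,\,1/(10q)\}$ and $m=3/\kappa$. For a large parameter $\nu$ put
\begin{equation}\label{par}
M=C_1\nu^\beta,\qquad \mu=\nu^{1-2\kappa},\qquad \lambda=\nu^{1-\kappa},\qquad \delta=\nu^{3\kappa-1}.
\end{equation}
By \eqref{hyp}, we can fix $C_1\ge1$ so that $\varphi$ is $M^2$-Lipschitz and $H$ is $M$-Lipschitz for arguments of modulus at most $e^{5R\nu}$. Observe that
\[
M\le C_1\nu^{-\kappa}\mu,\qquad \mu\delta=\nu^\kappa,\qquad \lambda\delta=\nu^{2\kappa},\qquad \nu\delta=\nu^{3\kappa}.
\]
From now on $\nu$ is sufficiently large, and constants do not depend on $\nu$.

For $k\in\{\lambda,\nu\}$ and $z=u(s,\tau)$, with $s=kd$ and $\tau=k^2t$, we have
\begin{equation}\label{change}
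Lz=k^2(u_\tau-u_{ss})+k\Big(\rho'+\frac{n-1}r\Big)u_s,\qquad z_r=-ku_s .
\end{equation}
In these variables $\Lambda$ lies in the rectangle $D=(0,2Rk)\times(0,Tk^2)$, whose area is at most $C\nu^3$. A function $\mathfrak b$ bounded by $C\nu^{-2\kappa}$ has $\|\mathfrak b\|_{L^m(D)}\le C\nu^{-\kappa}$. For such a majorant, Proposition \ref{oneD} applies with $\eps=C\nu^{-\kappa/2}$. We always set $G=0$ on the part of $D$ that does not correspond to $\Lambda$.

\begin{proposition}\label{linear}
Let $a,b$ be real, measurable, radial functions on $\Lambda$ with $|a|\le M^2$ and $|b|\le M$. Put
\[
Bz=az+bz_r,\qquad \varpi=e^{2\lambda(d-2\delta)}+e^{-\mu\delta}.
\]
There is a linear map $g\mapsto z=\mathcal Sg\in W^{2,1}_{q,\mathrm{loc}}(\Lambda)$, defined for the functions $g\in L^\infty(\Lambda)$ that vanish where $d<8\delta$, such that $Lz+Bz=g$ in $\Lambda$ and
\begin{equation}\label{zb}
\|z(\cdot,t)\|_{C^{1,\alpha}(B(x,1/\nu))}\le\nu^C\varpi(x,t)\|g\|_\infty
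\end{equation}
at every point $(x,t)$ with $\nu d\ge3$ and $r\ge R/2$.
\end{proposition}

\begin{proof}
Assume $\|g\|_\infty\le1$. Expand $g=\sum_ig_i(r,t)\Upsilon_i$ in real orthonormal spherical harmonics, with eigenvalues $\ell_i\ge0$. Then $|g_i|\le C$. We call $i$ low if $\ell_i\le(8R\mu)^2$, and high otherwise. There are at most $\nu^C$ low indices. If $n=1$ there are only two indices, and $\ell_i=0$ for both.

\textbf{Step 1. Low modes.} We look for $z_i=e^{-4\lambda\delta}u(\lambda d,\lambda^2t)$ with $(L+B)(z_i\Upsilon_i)=g_i\Upsilon_i$. By \eqref{change}, this means $u_\tau-u_{ss}=G$, where
\[
G=-\frac1\lambda\Big(\rho'+\frac{n-1}r-b\Big)u_s-\frac1{\lambda^2}\Big(a+\frac{\ell_i}{r^2}\Big)u+\frac{e^{4\lambda\delta}}{\lambda^2}\,g_i .
\]
On the support of $g_i$ we have $e^{4\lambda\delta}\le e^{s/2}$. So $\mathfrak b=C\nu^{-2\kappa}$ is a majorant, and Proposition \ref{oneD} gives a solution with
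\[
|z_i|+|\partial_rz_i|\le C\lambda e^{2\lambda(d-2\delta)}.
\]

\textbf{Step 2. High modes.} Let $g^h$ be the high part of $g$. Extend $a$, $b$ and $g^h$ by zero. Solve $Lz^h+Bz^h=g^h$ in $\{R/4<r<2R\}\times(0,T)$, with zero initial and boundary values. The coefficients are radial, so $z^h$ has only high modes. Hence $Z=e^{-\mu d}z^h$ satisfies $\|\nabla Z\|^2\ge16\mu^2\|Z\|^2$ at each time, in the norm of $L^2$. Testing the equation with $e^{-2\mu d}z^h$ gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|Z\|^2+\|\nabla Z\|^2
\le(\mu^2+C\mu+M\mu+M^2)\|Z\|^2+M\|\nabla Z\|\|Z\|+\|e^{-\mu d}g^h\|\|Z\|.
\]
Since $M=o(\mu)$, it follows that the space-time $L^2$ norms of $Z$ and $\nabla Z$ are at most $Ce^{-8\mu\delta}$. Also $e^{\mu(d-8\delta)}\le\varpi$, as one sees by separating the cases $d\le7\delta$ and $d>7\delta$.

\textbf{Step 3. A linear choice.} Adding the modes, we obtain a distributional solution in $\Lambda$ with
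\[
\int_\Lambda\varpi^{-2}\big(|z|^2+|\nabla z|^2\big)\le\nu^C .
\]
Let $\mathcal Sg$ be the solution for which this Hilbert norm is least. It is the unique solution orthogonal to the kernel of $L+B$, so it is linear in $g$.

Take $(x,t)$ with $\nu d\ge3$ and $r\ge R/2$. The parabolic cylinder of radius $2/\nu$ centred there lies in $\Lambda$, and on it $\varpi$ is comparable to $\varpi(x,t)$. After rescaling to unit size the coefficients are bounded, and $|g|\le\varpi$ everywhere. The interior estimates give the stated regularity and \eqref{zb}.
\end{proof}

\subsection{The nonlinear gradient case}

We first construct the large radial solution. For integers $j\ge\nu\delta-1$ put
\[
\Lambda_j=\{r>R,\ d>\delta,\ j\le\nu d<j+1\}.
\]
At a fixed time, $\Lambda_j$ corresponds to an interval $J$ of values of $s=\nu d$, of length at most one.

\begin{lemma}\label{carrier}
There is a radial function $Y\in W^{2,1}_q(\Lambda)$ such that $\N(Y)=0$ in $\Lambda$ and
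\begin{equation}\label{Yb}
|Y|+\nu^{-1}|\nabla Y|\le C\nu^{-2}e^{2\nu d}.
\end{equation}
Moreover, at each time and on each $\Lambda_j$, we can write $Y=E_0P_0(s)$ and $Y_r=E_1P_1(s)$, where $P_1=P_0'$, the numbers $E_i$ do not depend on $s$, and for $i=0,1$ and all $\eta>0$,
\begin{equation}\label{nondeg}
|E_i|\ge e^{j/2},\qquad \|P_i\|_{W^{2,\infty}(J)}\le C,\qquad \big|\{s\in J:|P_i'(s)|<\eta\}\big|\le C\eta .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1. Existence.} Make $\varphi$ and $H$ constant beyond the arguments $\pm e^{5R\nu}$. By \eqref{change}, the equation for $Y=\nu^{-2}u(\nu d,\nu^2t)$ is $u_\tau-u_{ss}=G$, where
\[
G=-\frac1\nu\Big(\rho'+\frac{n-1}r\Big)u_s-\varphi(\nu^{-2}u)-H(\nu^{-1}|u_s|).
\]
Here $\mathfrak b=CM/\nu\le C\nu^{-2\kappa}$ is a majorant. Proposition \ref{oneD} gives a solution, and \eqref{size} gives \eqref{Yb}. Since $d\le2R$, the modification of $\varphi$ and $H$ is not seen.

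\textbf{Step 2. The local profile.} Let $p_0=(s_0,\tau_0)$ correspond to a point of $\Lambda_j$. The square $p_0+[-2,2]^2$ corresponds to a subset of $\Lambda$. On $[-2,2]^2$ define
\[
u^0=\frac{u(p_0+\cdot)}{|e^{\Theta(p_0)}|},\qquad u^\infty=e^s\cos\big(s+2\tau+\im\Theta(p_0)\big).
\]
By \eqref{psi}, $u^0$ and $u^0_s$ are bounded, and $u^0-u^\infty\to0$ uniformly as $\nu\to\infty$. All bounds and limits in this step are uniform in $p_0$.

The function $u^0$ solves $u^0_\tau-u^0_{ss}=G^0(s,\tau,u^0,u^0_s)$. Here $G^0$ vanishes when its last two arguments vanish, and its Lipschitz constant on bounded sets, in all four variables, tends to zero. So $u^0$ is locally bounded in $W^{2,1}_q$. A difference quotient $U$ of $u^0$, in $s$ or in $\tau$, is therefore locally bounded in $L^q$, and it satisfies
\[
|U_\tau-U_{ss}|\le|U|+|U_s|+1 .
\]
By the interior estimates, $u^0_s$ and $u^0_\tau$ are locally bounded in $W^{2,1}_q$. Thus $u^0_s$, $u^0_{ss}$ and $u^0_{s\tau}$ are bounded in a H\"older space on $[-1,1]^2$. By compactness, they differ from the same derivatives of $u^\infty$ by $o(1)$, uniformly. Differentiating $u^0_{ss}=u^0_\tau-G^0$ in $s$ gives the same conclusion for $u^0_{sss}$. Hence
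\[
\|u^0(\cdot,0)-u^\infty(\cdot,0)\|_{W^{3,\infty}(-1,1)}\to0 .
\]

Take $P_0(s)=u^0(s-s_0,0)$, $E_0=\nu^{-2}|e^{\Theta(p_0)}|$ and $E_1=-\nu E_0$. The lower bound for $|E_i|$ follows from \eqref{size} and $j\ge\nu^{3\kappa}-1$. Up to translation, $P_i'$ is close in $W^{1,\infty}(-1,1)$ to $2^{(i+1)/2}e^s\cos(s+\theta_i)$ for some $\theta_i$. The set where $|\cos(s+\theta_i)|\le1/4$ consists of at most two intervals. On each of them $P_i'$ is monotone, with slope bounded away from zero. Outside them $|P_i'|$ is bounded away from zero. This proves \eqref{nondeg}.
\end{proof}

Let $h(u)=H(|u|)$, and set $\varphi'$ and $h'$ equal to zero where they do not exist. From now on
\[
Bz=\varphi'(Y)z+h'(Y_r)z_r .
\]
This operator satisfies the assumptions of Proposition \ref{linear}. The next lemma shows that it is a good linearization at $Y$, even for large perturbations, provided they are much smaller than $Y$.

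\begin{lemma}\label{average}
Fix $C_2>0$. Let $Z$ be continuous, together with $\nabla Z$, near the set $\{r\ge R,\ d\ge\delta\}$, and assume that at each point $(x,t)$ of this set
\[
\|Z(\cdot,t)\|_{C^{1,\alpha}(B(x,1/\nu))}\le\nu^{C_2}e^{2\lambda d}.
\]
Put $N=\big(F[Y+Z]-F[Y]-BZ\big)1_{\{r>R,\ d>\delta\}}$. Then $\|L^{-1}N\|_{\CC}\to0$ as $\nu\to\infty$, uniformly in $Z$.
\end{lemma}

\begin{proof}
Fix $j\ge\nu\delta-1$, and put $K_j=\exp(3\nu^{-\kappa}j)$ and $\eta=e^{-j/8}$. Since $\nu^{-\kappa}j\ge\nu^{2\kappa}-1$, both $M^2$ and the above norm of $Z$ on $\Lambda_j$ are at most $K_j$. All arguments of $\varphi$ and $H$ below have modulus at most $e^{5R\nu}$. In particular, $|N|\le CK_j^2$ on $\Lambda_j$.

\textbf{Step 1. Cancellation along rays.} Fix a time and a ray issuing from $x_0$. We claim that, for each interval $J'\subset J$,
\begin{equation}\label{cancel}
\Big|\int_{J'}N\,\mathrm ds\Big|\le CK_j^3\eta^\alpha .
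\end{equation}
Write $N=N^0+N^1+N^2$, where
\begin{align*}
N^0&=\varphi(Y+Z)-\varphi(Y)-\varphi'(Y)Z,\\
N^1&=h(Y_r+Z_r)-h(Y_r)-h'(Y_r)Z_r,\\
N^2&=H(|\nabla Y+\nabla Z|)-H(|Y_r+Z_r|).
\end{align*}

Consider $N^2$ first. Where $|P_1|\ge\eta$ we have $|Y_r|\ge\eta^{-3}\ge2K_j$. As $\nabla Y$ is radial, at these points
\[
|N^2|\le M\frac{|\nabla Z|^2}{|Y_r+Z_r|}\le2K_j^3\eta^3 .
\]
The set where $|P_1|=|P_0'|<\eta$ has length at most $C\eta$, and there $|N^2|\le K_j^2$. So $N^2$ satisfies \eqref{cancel}.

For $i=0,1$, the term $N^i$ has the form
\[
k(E_iP_i+\zeta)-k(E_iP_i)-k'(E_iP_i)\zeta,
\]
where $k$ is $K_j$-Lipschitz and $\|\zeta\|_{C^\alpha(J)}\le K_j$. Divide $J'$ into at most $2/\eta$ intervals of length at most $\eta$. If $|P_i'|<\eta$ at some point of one of these intervals, then $|P_i'|<C\eta$ on all of it. By \eqref{nondeg}, such intervals have total length at most $C\eta$, and they contribute at most $CK_j^2\eta$.

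On each remaining interval $|P_i'|\ge\eta$. Replace $\zeta$ by its value $\zeta_0$ at one point of the interval. This changes $N^i$ by at most $2K_j^2\eta^\alpha$. Since $P_i$ is a $C^1$ diffeomorphism there, the new integrand equals almost everywhere
\[
\frac1{E_iP_i'}\,\frac{\mathrm d}{\mathrm ds}\mathcal K(E_iP_i),\qquad\text{where}\quad
\mathcal K(u)=\int_u^{u+\zeta_0}\big(k(u')-k(u)\big)\,\mathrm du',\quad |\mathcal K|\le K_j^3 .
\]
An integration by parts bounds its integral by $CK_j^3/(|E_i|\eta)$. As $|E_i|\ge\eta^{-4}$, the sum over these intervals is at most $CK_j^3\eta^2$. This proves \eqref{cancel}.

\textbf{Step 2. Interpolation.} Put $N_j=N1_{\Lambda_j}$. Test it against $\phi\in H^1_0(\Omega)$ in polar coordinates, and integrate by parts along each ray using \eqref{cancel}. The supremum of $\phi$ on the segment $R<r<2R$ is bounded by a constant times its $W^{1,1}$ norm there. We obtain
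\[
\|N_j\|_{L^2(0,T;H^{-1}(\Omega))}\le CK_j^3\eta^\alpha .
\]
The energy estimate gives the same bound for $\|L^{-1}N_j\|_{L^2(Q)}$. On the other hand, $\|L^{-1}N_j\|_W\le CK_j^2$. By \eqref{interp},
\[
\|L^{-1}N_j\|_{\CC}\le C\exp\Big(9\nu^{-\kappa}j-\frac{(1-\vartheta)\alpha}8j\Big)\le Ce^{-cj},\qquad c=\frac{(1-\vartheta)\alpha}{16}.
\]
The sum over $j\ge\nu^{3\kappa}-1$ tends to zero.
\end{proof}

We can now make one move. Given $g\in L^q(Q)$, we call $\N(y)-g$ the defect of $y$.

\begin{proposition}\label{move}
Assume \eqref{hyp} with $\beta<1$, and let $x_0,R,I,I'$ be as in Section 2.2. Let $g\in L^q(Q)$, and suppose that the defect of $y\in W$ vanishes outside $K\times I$, where $K\subset\Omega$ is measurable. For each $\eps>0$ there is $\tilde y\in y+W_0$, with $\|\tilde y(T)-y(T)\|_X\le\eps$, whose defect vanishes outside
\[
\Big(\big(K\setminus B(x_0,2R)\big)\cup B(x_0,R)\Big)\times I' .
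\]
\end{proposition}

\begin{proof}
Constants may depend on $y$ and $g$, which are fixed before $\nu$.

\textbf{Step 1. The form of $\tilde y$.} Let $\chi=\chi_1(\nu d)\chi_2(r)$, where $\chi_1$ and $\chi_2$ are smooth. We take $\chi_1=0$ on $(-\infty,3]$, $\chi_1=1$ on $[4,\infty)$, $\chi_2=0$ on $[0,R/2]$ and $\chi_2=1$ on $[R,\infty)$. Then $\chi$ has compact support in $\Lambda$. Let $g_\nu$ be $Ly-g$ truncated at the levels $\pm\nu$, so that $g_\nu\to Ly-g$ in $L^q(Q)$.

For $w$ in the closed unit ball of $\CC$, define
\[
V=y+w,\qquad z=-\mathcal S\big((g_\nu+BV)1_{\{d\ge8\delta\}}\big),\qquad \tilde y=V+\chi(Y+z).
\]
The argument of $\mathcal S$ is bounded by $C\nu^2$. Put
\[
e(w)=1_{\{d>0,\ r>R\}}\Big(g-Ly-L\big(\chi(Y+z)\big)-F[\tilde y]\Big).
\]
Suppose that $w\in W_0$ solves
\begin{equation}\label{fix}
Lw=e(w)-1_{\{d\le0\}}\big(F[y+w]-F[y]\big).
\end{equation}
Then $\N(\tilde y)=g$ on $\{d>0,\ r>R\}$, and $\N(\tilde y)=\N(y)$ on $\{d\le0\}$. The set $\{d>0\}$ contains $B(x_0,2R)\times I$ and is contained in $B(x_0,2R)\times I'$. So the defect of $\tilde y$ vanishes where required.

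\textbf{Step 2. The error is small.} We prove that
\begin{equation}\label{small}
\sup_{\|w\|_{\CC}\le1}\|L^{-1}e(w)\|_{\CC}\to0\qquad(\nu\to\infty).
\end{equation}
Throughout this step $r>R$. On the layer $0<d<8\delta$, \eqref{Yb} gives $|Y|+|\nabla Y|\le e^{16\nu\delta}$. By \eqref{hyp}, the Lipschitz constants of $\varphi$ and $H$, within a bounded distance of these values, are at most $C(\nu\delta)^2=C\nu^{6\kappa}$.

First let $0<d\le\delta$. On the support of $\chi$, \eqref{zb} gives $|z|+|\nabla z|\le\nu^Ce^{-\nu^\kappa}$. Also $Lz=-Bz$ in this region. Hence $L(\chi z)$ is bounded. We distinguish two cases.
\begin{itemize}
\item Where $\nu d\le4$, we have $|Y|\le C\nu^{-2}$, $|\nabla Y|\le C\nu^{-1}$, $|\nabla\chi|\le C\nu$ and $|L\chi|\le C\nu^2$. Since $LY=-F[Y]$, both $L(\chi Y)$ and $F[\tilde y]$ are bounded.
\item Where $\nu d>4$, we have $\chi=1$, and
\[
|LY+F[\tilde y]|=|F[Y+V+z]-F[Y]|\le C\nu^{6\kappa}.
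\]
\end{itemize}
Thus $|e(w)|\le|g-Ly|+C\nu^{6\kappa}$ for $0<d\le\delta$.

Now let $d>\delta$. Here $\chi=1$. By \eqref{zb}, the function $Z=V+z$ satisfies the assumption of Lemma \ref{average}. With $N$ as in that lemma, the equations of $Y$ and $z$ give
\[
e(w)=\big(g-Ly+g_\nu1_{\{d\ge8\delta\}}\big)-(BV)1_{\{d<8\delta\}}-N,
\]
and $|BV|\le C\nu^{6\kappa}$ where $d<8\delta$.

The layer $\{0<d<8\delta\}$ has measure at most $C\delta$. Altogether,
\[
\|e(w)+N\|_{L^q(Q)}\le\|g-Ly\|_{L^q(0<d<8\delta)}+\|g-Ly+g_\nu\|_{L^q(Q)}+C\nu^{6\kappa}\delta^{1/q}.
\]
All three terms tend to zero, the last one because $6\kappa q+3\kappa<1$. Together with Lemma \ref{average}, this proves \eqref{small}.

\textbf{Step 3. The fixed point.} The set $A=Q\cap\{d\le0\}$ does not depend on $\nu$. Using Lemma \ref{stab}, consider the map
\[
w\longmapsto\zeta+w_A(\zeta),\qquad \zeta=L^{-1}e(w).
\]
By \eqref{small}, for large $\nu$ it sends the unit ball of $\CC$ into itself. For fixed $\nu$, the map $w\mapsto e(w)$ is continuous and bounded with values in $L^q(Q)$. This follows from the linearity of $\mathcal S$, the bound \eqref{zb} and the equation of $z$. Since $W\subset\CC$ compactly, Schauder's theorem gives a fixed point. It belongs to $W_0$ and solves \eqref{fix}.

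Finally, $\chi$ and $e(w)$ vanish for $t\notin I'$. Hence \eqref{smooth} and Lemma \ref{stab} give
\[
\|\tilde y(T)-y(T)\|_X=\|w(T)\|_X\le C\|\zeta\|_{\CC},
\]
which is at most $\eps$ for large $\nu$.
\end{proof}

Finitely many moves bring any defect into the control region.

\begin{proposition}\label{global}
Assume \eqref{hyp} with $\beta<1$. Let $y\in W$, $g\in L^q(Q)$ and $\eps>0$. There is $\tilde y\in y+W_0$ such that
\[
\N(\tilde y)=g\ \text{ outside }\mathcal O\times(0,T),\qquad \|\tilde y(T)-y(T)\|_X\le\eps .
\]
If $\N(y)=g$ in $\Omega\times(T',T)$ for some $T'\in(0,T)$, we can take $\tilde y(T)=y(T)$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Choose a compact set $K\subset\Omega$ and a compact interval $I\subset(0,T)$ such that
\[
\zeta=-L^{-1}\big((\N(y)-g)1_{Q\setminus(K\times I)}\big)
\]
is small in $W$. The defect of $y+\zeta+w_Q(\zeta)$ vanishes outside $K\times I$. Its final value is within $\eps/2$ of $y(T)$ if $\zeta$ is small enough.

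\textbf{Step 2.} Fix $x_*\in\mathcal O$ and a compact connected set $K'\subset\Omega$ containing $K$ and $x_*$. Choose $R>0$ with $3R<\operatorname{dist}(K',\Gamma)$ and $B(x_*,R)\subset\mathcal O$. Cover $K$ by finitely many balls of radius $R$ centred in $K'$. Join each centre to $x_*$ by a finite chain of points of $K'$, with consecutive distances less than $R$.

If $x$ and $x'$ are consecutive, then $B(x,R)\subset B(x',2R)$. So Proposition \ref{move}, with $x_0=x'$, replaces $B(x,R)$ by $B(x',R)$ in the family of balls that covers the defect. The time interval grows slightly and remains compact in $(0,T)$. After a number of moves that is known in advance, all the balls equal $B(x_*,R)$. We choose the errors of these moves to have sum at most $\eps/2$.

\textbf{Step 3.} For the last assertion, apply the first one on $(0,T')$ with a sufficiently small error. Then apply Lemma \ref{local}(i) on $(T',T)$, and join the two pieces.
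\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for system \eqref{sysI}]
Let $e^{t\Delta}$ be the Dirichlet heat semigroup. For (a), take
\[
y=\bar y+\chi_0(t)e^{t\Delta}\big(y_0-\bar y(0)\big),
\]
where $\chi_0$ is smooth, $\chi_0(0)=1$ and $\chi_0=0$ on $[T/2,T]$. For (b), take
\[
y=\Big(1-\frac tT\Big)e^{t\Delta}y_0+\frac tT\,e^{(T-t)\Delta}y_1 .
\]
In both cases apply Proposition \ref{global} with $g=0$, and set $f=\N(\tilde y)$.
\end{proof}

\section{Boundary controls}

We first transfer Proposition \ref{global} to the boundary.

\begin{proposition}\label{boundary}
Assume \eqref{hyp} with $\beta<1$. Let $y\in W$, $g\in L^q(Q)$ and $\eps>0$. There is $\tilde y\in W$ such that
\[
\N(\tilde y)=g\text{ in }Q,\quad \tilde y(0)=y(0),\quad (\tilde y-y)|_\Sigma\in\mathcal F,\quad \|\tilde y(T)-y(T)\|_{C^1(\overline\Omega)}\le\eps .
\]
If $\N(y)=g$ for $t$ near $T$, we can take $\tilde y(T)=y(T)$.
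\end{proposition}

\begin{proof}
Extend $y$ to the domain $\widetilde\Omega$ of \eqref{enl}, and extend $g$ by $\N(y)$. Apply Proposition \ref{global} in $\widetilde\Omega$, with control region $\widetilde{\mathcal O}$, and restrict the result to $\Omega$. The difference $\tilde y-y$ vanishes at $t=0$ and on $\Gamma\setminus\gamma\subset\partial\widetilde\Omega$, so its trace belongs to $\mathcal F$.
\end{proof}

Applied with $g=0$ to the two functions $y$ used at the end of Section 2, this proves Theorem \ref{main} for system \eqref{sysB}.

\subsection{Solution of the hierarchical problem}

\begin{proof}[Proof of Theorem \ref{stack}]
As in \cite{CFTV,V}, we use the direct method. Fix $T_0<T_1<T_2<T$, and let $S_*(v)$ be the infimum of $S(v;\cdot)$ over the admissible followers.

\textbf{Step 1. The infimum is finite.} Given $v$, choose $y\in W$ with $y(0)=y_0$, $y|_\Sigma=v_1$ and $y=0$ for $t\ge T_1$. Apply Proposition \ref{boundary} on $(0,T_2)$ with $g=v_2$, and extend the result by zero. This gives an admissible follower. Its cost is finite, since $\varrho$ is bounded for $t\le T_2$.

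\textbf{Step 2. Compactness.} Choose $p>1$ with $p\vartheta<1$. By \eqref{hyp}, $|F[y]|\le C(1+\|y\|_{\CC}^p)$. So, by \eqref{interp}, every solution of \eqref{sysB} satisfies
\[
\|y\|_W\le C\Big(1+\|y_0\|_X+\|v\|_{\mathcal V}+\|f\|_{\mathcal T}+\|y\|_W^{p\vartheta}\|y\|_{L^2(Q)}^{p(1-\vartheta)}\Big).
\]
Suppose that $v^k\rightharpoonup v$, that $f^k$ is admissible for $v^k$, and that $S(v^k;f^k)$ is bounded. Then the states are bounded in $W$. Along a subsequence, $f^k\rightharpoonup f$, and the states converge weakly in $W$ and strongly in $\CC$. Therefore $f$ is admissible for $v$. By Fatou's lemma and the weak lower semicontinuity of norms,
\[
S(v;f)\le\liminf S(v^k;f^k),\qquad P(v;f)\le\liminf P(v^k;f^k).
\]
Taking $v^k=v$ and a minimizing sequence shows that $\Phi[v]\ne\emptyset$.

\textbf{Step 3. If $v^k\rightharpoonup v$, then $\limsup S_*(v^k)\le S_*(v)$.} Let $f\in\Phi[v]$, with state $y$. Define $\zeta^k\in W$ by
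\[
L\zeta^k=v_2^k-v_2,\qquad \zeta^k|_\Sigma=v_1^k-v_1,\qquad \zeta^k(0)=0 .
\]
Then $\zeta^k\rightharpoonup0$ in $W$, and so $\zeta^k\to0$ in $\CC$. For large $k$, the function $y^k=y+\zeta^k+w_Q(\zeta^k)$ solves \eqref{sysB} with the controls $v^k$ and $f$. It converges to $y$ in $\CC$. By \eqref{smooth}, $y^k(T_1)-y(T_1)\to0$ in $X$.

Apply Lemma \ref{local}(ii) on $(T_1,T_2)$ to this difference, and call the result $w^k$. The function equal to $y^k$ on $(0,T_1)$, to $y+w^k$ on $(T_1,T_2)$ and to $y$ on $(T_2,T)$ is the state of a follower $f^k$ that is admissible for $v^k$.

Extend $w^k$ by zero after $T_2$, and by $(t/T_1)e^{(T_1-t)\Delta}w^k(T_1)$ before $T_1$. The extension tends to zero in $W$ and has trace $f^k-f$ on $\Sigma$. Hence $f^k\to f$ in $\mathcal T$. The states converge uniformly and coincide with $y$ after $T_2$. It follows that $S(v^k;f^k)\to S(v;f)=S_*(v)$.

\textbf{Step 4. The leader.} Let $(v^k;f^k)\in\mathcal G$ be a minimizing sequence for $P$. The leaders are bounded, so we may assume $v^k\rightharpoonup\hat v$. By Step 3, the costs $S(v^k;f^k)=S_*(v^k)$ are bounded. Step 2 gives an admissible follower $\hat f$ with
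\[
S(\hat v;\hat f)\le\limsup S_*(v^k)\le S_*(\hat v),\qquad P(\hat v;\hat f)\le\inf_{\mathcal G}P .
\]
Thus $(\hat v;\hat f)$ belongs to $\mathcal G$ and minimizes $P$.
\end{proof}

\subsection{Exponents larger than one}

\begin{proof}[Proof of Proposition \ref{sharp}]
Changing $y$ into $-y$ if necessary, we assume $c>0$. Write $B_0=B(x_0,R)$, choose $k>1/(\beta-1)$, and put
\[
p=R^2-|x-x_0|^2,\qquad \Psi=\exp(p^{-k}).
\]
Near $\partial B_0$ we have $|\nabla\Psi|\ge c'p^{-k-1}\Psi\ge\Psi$ for some $c'>0$. Therefore, near $\partial B_0$,
\[
F[\Psi]\ge cc'\,p^{-k-1-k\beta}\,\Psi,\qquad |\Delta\Psi|\le Cp^{-2k-2}\,\Psi .
\]
Since $k\beta>k+1$, there is $C_*$ such that $-\Delta\Psi+F[\Psi]\ge-C_*$ in all of $B_0$.

Take $A>\Psi(x_0)+C_*T$, and $y_0\in C_c^\infty(\Omega)$ equal to $-A$ on $B_0$. The function $\Psi+C_*t-A$ is a supersolution in $B_0\times(0,T)$ that tends to $+\infty$ at $\partial B_0$. Let $y\in W$ solve the equation there, with $y(0)=y_0$. On a slightly smaller ball, the difference of the two functions satisfies a linear parabolic inequality with bounded drift. The maximum principle gives
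\[
y(x_0,T)\le\Psi(x_0)+C_*T-A<0 . \qedhere
\]
\end{proof}

\section{Conclusions and further problems}

For the equation $y_t-\Delta y+c|\nabla y|\log^\beta(e+|\nabla y|)=0$ with $c\ne0$, boundary null controllability of all states in $X$ holds in every time if $0\le\beta<1$, and in no time if $\beta>1$. Several questions remain.

The first is the endpoint $\beta=1$. Proposition \ref{oneD} needs a majorant that is small in $L^m$ on a large rectangle. For $\beta=1$ and small $R$ we would only have smallness in $L^\infty$.

The second concerns general terms $F(y,\nabla y)$. Isotropy is used to obtain an exact radial solution and to separate variables in the linearized equation. The sum structure and the bounds on the derivatives are used in Lemma \ref{average}. We do not know whether the exponent $1/2$ can be improved for every anisotropic term with an arbitrary control region.

Finally, our hierarchical setting is more restrictive than that of \cite{V} in two respects: the controls are measured in stronger norms, and the leader stops at $T_0<T$. It would be interesting to treat superlinear gradient terms with weighted $L^2$ controls acting up to time $T$. A useful bound for the cost of the follower is also missing, since the size of the control grows very quickly with each move.

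\appendix
\section{Appendix: proof of Lemma \ref{local}}

We use the following result from \cite{DFGZ}, which rests on Carleman inequalities of the type introduced in \cite{FI}. Let $\mathsf b\in L^\infty(Q)^{n+1}$ and $w_0\in L^2(\Omega)$. There is $f\in L^\infty(Q)$ such that the solution of
\begin{equation}\label{lin}
Lw+\mathsf b\cdot(w,\nabla w)=f1_{\mathcal O},\qquad w|_\Sigma=0,\qquad w(0)=w_0
\end{equation}
satisfies $w(T)=0$, and $\|f\|_\infty\le C_*\|w_0\|_{L^2(\Omega)}$. The constant $C_*$ depends only on $\Omega$, $\mathcal O$, $T$ and a bound for $\|\mathsf b\|_\infty$.

\begin{proof}
\textbf{Step 1. Inner control.} Modify $\varphi$ and $H$ as in Lemma \ref{stab}, so that $F$ is globally Lipschitz, with constant $\ell$. For $\eta>0$ and $u\in\CC$ put
\[
\mathsf b_u=\big(F[y+u]-F[y]\big)\frac{(u,\nabla u)}{|u|^2+|\nabla u|^2+\eta}.
\]
Then $|\mathsf b_u|\le\ell$, and $u\mapsto\mathsf b_u$ is continuous from $\CC$ to $L^\infty$. Associate with $u$ the set of solutions of \eqref{lin} with $\mathsf b=\mathsf b_u$, $w(T)=0$ and $\|f\|_\infty\le C_*\|w_0\|_{L^2}$.

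These sets are nonempty and convex, and the set-valued map has closed graph in $\CC\times\CC$. Its values lie in the ball $\|w\|_W\le C\|w_0\|_X$, which is compact in $\CC$. Kakutani's theorem gives a fixed point $w$. It satisfies
\[
\big|\mathsf b_w\cdot(w,\nabla w)-F[y+w]+F[y]\big|\le\ell\sqrt\eta .
\]
Letting $\eta\to0$ along a subsequence proves (i) for the modified nonlinearity. For small $w_0$ the modification is not seen.

\textbf{Step 2. Boundary control.} Choose $\zeta\in W$ with $\zeta(0)=w_0$, $\zeta|_\Sigma=0$, $\zeta=0$ for $t\ge T/2$ and $\|\zeta\|_W\le C\|w_0\|_X$. Extend $y$ and $\zeta$ to $\widetilde\Omega$. In $\widetilde\Omega\times(0,T/2)$ put
\[
\zeta'=\zeta-L^{-1}L\zeta,\qquad w=\zeta'+w_A(\zeta'),
\]
where $A$ is this whole cylinder. Then $\N(y+w)=\N(y)$, and $w$ has the same initial and lateral values as $\zeta$. In particular, $w(T/2)$ vanishes on $\partial\widetilde\Omega$ and has norm at most $C\|w_0\|_X$. Continue $w$ to $(T/2,T)$ by Step 1, with control region $\widetilde{\mathcal O}$. The restriction to $\Omega$ satisfies (ii).
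\end{proof}

\begin{thebibliography}{99}

\bibitem{CFTV} B.~M.~R. Calsavara, E.~Fern\'andez-Cara, L.~de Teresa and J.~A. Villa, New results concerning the hierarchical control of linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022), Paper No.~14.

\bibitem{V} J.~A. Villa, A Stackelberg strategy for the semi-linear heat equation with boundary controls, \emph{Bol. Soc. Mat. Mex.} (2026), arXiv:2611.33683.

\bibitem{FZ} E.~Fern\'andez-Cara and E.~Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.

\bibitem{LB} K.~Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier, arXiv:2612.28706.

\bibitem{crit} Null controllability of the semilinear heat equation at the critical logarithmic growth, preprint, arXiv:2612.49259.

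\bibitem{DFGZ} A.~Doubova, E.~Fern\'andez-Cara, M.~Gonz\'alez-Burgos and E.~Zuazua, On the controllability of parabolic systems with a nonlinear term involving the state and the gradient, \emph{SIAM J. Control Optim.} 41 (2002), 798--819.

\bibitem{PZ} A.~Porretta and E.~Zuazua, Null controllability of viscous Hamilton--Jacobi equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 29 (2012), 301--333.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. I, \emph{Math. Ann.} 283 (1989), 583--630.

\bibitem{C} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{KSW} C.~Kenig, L.~Silvestre and J.-N. Wang, On Landis' conjecture in the plane, \emph{Comm. Partial Differential Equations} 40 (2015), 766--789.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

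\bibitem{St} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\end{thebibliography}

\end{document}
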